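\documentclass[11pt]{amsart}

\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\bbr}{\mathbb R}
\newcommand{\bbz}{\mathbb Z}
\newcommand{\one}{{\bf 1}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eav}[1]{\langle\!\langle #1\rangle\!\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\avg}{avg}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{question}{Question}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Sobolev regularity of eigenvalue densities]{Sobolev regularity, away from the origin, of limiting eigenvalue densities with an arbitrary variance profile}
\author{Claude}
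\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a symmetric random matrix whose entries come from a mean zero stationary Gaussian field with an arbitrary spectral density. We prove that, away from the origin, the density of its limiting spectral distribution is itself locally absolutely continuous, with derivative locally in $L^p$. The exponent $p>1$ and the bound are universal. Away from the origin, the limit law is also Lipschitz in total variation with respect to bounded changes of the spectral density. The same regularity holds for the free multiplicative convolution of the semicircle law with any law on $[0,\infty)$ and, on the whole line, for its free additive convolution with any law. These results follow from a dimension-free estimate for the quadratic vector equation. The exponent must be smaller than $3/2$; its best value is not determined.
\end{abstract}

\maketitle

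\section{Introduction}

Let $\mu_s$ be the standard semicircle law, and let $\boxplus$ and $\boxtimes$ denote the free additive and multiplicative convolutions; see \cite{BV}. Convolution with $\mu_s$ has a smoothing effect, but a limited one. Biane \cite{Biane} proved that $\mu\boxplus\mu_s$ always has a density, which is analytic where it is positive and H\"older continuous with exponent $1/3$. Chakrabarty and Hazra \cite{CH} proved that $\mu\boxtimes\mu_s$ has a density if $\mu$ has finite mean and is supported in $[\delta,\infty)$ for some $\delta>0$. The regularity of more general multiplicative convolutions is studied in \cite{AHK}. The supports of these measures can have infinitely many components, and a H\"older estimate does not bound the total oscillation of a density. This leads to the following question.

\begin{question}\label{q1}
Are the densities of $\mu\boxplus\mu_s$ and $\mu\boxtimes\mu_s$ themselves absolutely continuous?
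\end{question}

Throughout the paper, $p>1$ is a fixed absolute constant, and $C$ denotes finite absolute constants.

\begin{theorem}\label{t1}
(a) For every probability measure $\mu$ on $\bbr$, the density $\rho$ of $\mu\boxplus\mu_s$ is locally absolutely continuous, and $\int_x^{x+1}|\rho'|^p\le C$ for all $x\in\bbr$.

(b) For every probability measure $\mu$ on $[0,\infty)$, the restriction of $\mu\boxtimes\mu_s$ to $\bbr\setminus\{0\}$ has an even, locally absolutely continuous density $\rho$, and
\begin{equation}\label{eq.main}
\int_x^{2x}|\rho'(y)|^p\,dy\le Cx^{1-2p},\qquad x>0\,.
\end{equation}
\end{theorem}

Part (b) comes from a result about the random matrices studied in \cite{CH,CHS}. Call $f$ a \emph{spectral density} if it is a non-negative integrable function on $[-\pi,\pi]^2$ with $f(-x,-y)=f(x,y)$. Let $(G_{i,j}:i,j\in\bbz)$ be the mean zero stationary Gaussian field with
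\[
{\rm E}(G_{0,0}G_{k,l})=\int_{[-\pi,\pi]^2}e^{\iota(kx+ly)}f(x,y)\,dx\,dy\,,
\]
where $\iota=\sqrt{-1}$. By Theorem 2.1 of \cite{CHS}, the empirical spectral distribution of the matrix $\big((G_{i,j}+G_{j,i})/\sqrt N\big)_{1\le i,j\le N}$ converges weakly in probability to a deterministic law $\nu_f$. In \cite{CH}, this law is shown to be absolutely continuous if, for some $\alpha>0$,
\begin{equation}\label{eq.flat}
f(x,y)+f(y,x)\ge\alpha\quad\text{almost everywhere}.
\end{equation}

The Stieltjes transform of $\nu_f$ is governed by a quadratic vector equation (Fact \ref{f2}), whose theory was developed by Ajanki, Erd\H os and Kr\"uger \cite{AEK1,AEK2} and by Alt, Erd\H os and Kr\"uger \cite{AEK3}. The $L^2$ estimate of \cite{AEK2} and an approximation show that $\nu_f$ always has a density off the origin, bounded by $2/(\pi|x|)$. The finer results in these papers are H\"older continuity and the classification of the singularities into square roots and cubic roots. They require the kernel to be primitive or bounded below, the classification also requires a bounded solution, and the constants depend on these hypotheses. For a general kernel there can be an atom or a power singularity at the origin \cite{KR}.

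\begin{question}\label{q2}
How regular is $\nu_f$ away from the origin when nothing is assumed about $f$, and how does it depend on $f$?
\end{question}

Our main result is that the density always has a full derivative, with a bound that does not depend on $f$.

\begin{theorem}\label{t2}
For every spectral density $f$, the restriction of $\nu_f$ to $\bbr\setminus\{0\}$ has an even, locally absolutely continuous density $\rho_f$, which satisfies \eqref{eq.main}. If \eqref{eq.flat} holds, then $\nu_f$ has an absolutely continuous density on all of $\bbr$, and $\|\rho_f'\|_{L^p(\bbr)}\le C\alpha^{-1+1/(2p)}$.
\end{theorem}

In particular, the total variation of $\rho_f$ on $[x,2x]$ is at most $C/x$, however many components the support has. We are not aware of an earlier bound of this kind that is uniform in $f$. The estimate \eqref{eq.main} is false for $p=3/2$, even under \eqref{eq.flat}; see Remark \ref{r1}. We do not determine the best exponent.

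The map $f\mapsto\nu_f$ is known to be weakly continuous (Fact \ref{f3}). The next result gives a linear bound in total variation.

\begin{theorem}\label{t3}
For all spectral densities $f,g$ and all $\kappa>0$,
\[
\int_{|x|>\kappa}|\rho_f(x)-\rho_g(x)|\,dx\le C\kappa^{-2}\|f-g\|_\infty\,.
\]
If $f$ and $g$ both satisfy \eqref{eq.flat}, then $\|\rho_f-\rho_g\|_{L^1(\bbr)}\le C\alpha^{-1}\|f-g\|_\infty$.
\end{theorem}

All three theorems follow from one finite-dimensional estimate. Let $S=(s_{ij})$ be a symmetric $n\times n$ matrix with non-negative entries, and let $a\in\bbr^n$. For $z=E+\iota\eta$ with $\eta>0$, let $m(z)$ be the solution of
\begin{equation}\label{eq.qve}
-\frac1{m_i}=z-a_i+\sum_{j=1}^ns_{ij}m_j,\qquad \Im m_i>0,\quad 1\le i\le n\,.
\end{equation}
Write $\av w=n^{-1}\sum_iw_i$ and $M=\av m$. Then $M$ is the Stieltjes transform of the self-consistent eigenvalue distribution of a Wigner-type matrix with variance profile $S$ and mean ${\rm diag}(a)$.

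\begin{theorem}\label{t4}
The following hold for every $n$ and every $\eta>0$, the integrands being evaluated at $E+\iota\eta$.

(a) If $a=0$, then for every $S$ and every $x>0$,
\[
\int_x^{2x}\av{|m'|}\,dE\le\frac Cx\qquad\text{and}\qquad\int_x^{2x}|M'|^p\,dE\le Cx^{1-2p}\,.
\]

(b) If $s_{ij}\ge1/n$ for all $i,j$, then for every $a$ and every $x\in\bbr$,
\[
\int_x^{x+1}\big(\av{|m'|}+|M'|^p\big)\,dE\le C\,.
\]
\end{theorem}

The idea of the proof is as follows. An identity shows that $\Re M'$ dominates, up to a constant, a Dirichlet form of the vector $m'/\Im m$. Since $M$ is bounded, this energy has a bounded integral over $E$. Where little energy is spent, $(\Im m_i)^2$ is nearly linear in $E$, as it is near a square root edge. So $\Im m_i$ cannot turn around without spending energy, and this bounds the average length of the curves $m_i$. The main difficulty is that each coordinate moves at its own speed, so the intervals on which the argument is run must depend on $i$. A local version of the length bound then gives the exponent $p>1$. The positive weights in the Dirichlet form come from the Perron--Frobenius structure found in \cite{AEK1,AEK2}. The last step uses the converse to Zygmund's $L\log L$ theorem, due to M.~Riesz, and an iteration of the kind used by Gehring \cite{Gehring} and Fujii \cite{Fujii}.

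Section \ref{sec.proofs} contains the proofs. The quoted results are stated in Section \ref{sec.appendix}.

\section{Proofs}\label{sec.proofs}

All constants implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute. Operations on vectors and arrays are entrywise. For an array $w$ we put $\eav w=n^{-1}\sum_{i,j}w_{ij}$, and $\avg_I$ denotes the Lebesgue average over an interval $I$. Most of this section is devoted to the following normalized form of Theorem \ref{t4}.

\begin{prop}\label{p1}
Suppose that all $s_{ij}$ are positive, and that one of the following holds:
\begin{itemize}
\item[(A)] all $a_i$ equal the same number $a_0$, and $|a_0|\ge5$;
\item[(B)] $s_{ij}\ge1/n$ for all $i,j$.
\end{itemize}
Then $\int_{-1}^1\big(\av{|m'|}+|M'|^p\big)(E+\iota\eta)\,dE\le C$ for all $\eta>0$.
\end{prop}

These hypotheses are in force until the proposition is proved, and $|E|\le4$. Write $m_i=|m_i|e^{\iota\theta_i}$, and define
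\begin{gather*}
v_i=\Im m_i,\qquad\sigma_i=\sin\theta_i,\qquad\xi_i=m_i'/v_i,\\
X_i=e^{-\iota\theta_i}\xi_i\cos\theta_i,\qquad Y_i=e^{-\iota\theta_i}\xi_i\sin\theta_i=m_i'/m_i\,.
\end{gather*}
For pairs of indices, define $k_{ij}=v_is_{ij}v_j$, $\varphi_{ij}=\theta_i+\theta_j$ and
\[
D_{ij}=e^{-2\iota\theta_i}\xi_i-\xi_j=(X_i-X_j)-\iota(Y_i+Y_j),\qquad\delta_{ij}=|D_{ij}|+|D_{ji}|\,.
\]
Then
\begin{equation}\label{eq.delta}
\max\Big\{|X_i-X_j|,\ |Y_i+Y_j|,\ \big||\xi_i|-|\xi_j|\big|,\ |\xi_i\sin\varphi_{ij}|\Big\}\le\delta_{ij}/2\,,
\end{equation}
where the last bound follows from $D_{ij}+e^{2\iota\theta_j}D_{ji}=(e^{-2\iota\theta_i}-e^{2\iota\theta_j})\xi_i$. The imaginary part and the derivative of \eqref{eq.qve}, each multiplied by $v_i$, give
\begin{equation}\label{eq.basic}
\sigma_i^2=\eta v_i+\sum_jk_{ij},\qquad\sum_jk_{ij}D_{ij}=v_i\big(1-\eta e^{-2\iota\theta_i}\xi_i\big)\,.
\end{equation}

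The first step is the energy estimate.

\begin{lemma}\label{l1}
Put $u=19+\Re M'$. Then $\av{|m|}\le2$, $u\ge1$, and
\begin{equation}\label{eq.energy}
\eav{k\delta^2}+\av{\sigma|m'|}+\eta\av{|m'|^2/v}\lesssim u\,.
\end{equation}
\end{lemma}

\begin{proof}
Let $\cE=\frac12\eav{k|D|^2}+\eta\av{v|\xi|^2}$, so that $\eav{k\delta^2}\le8\cE$. Multiply the second identity in \eqref{eq.basic} by $e^{2\iota\theta_i}\overline{\xi_i}$, average over $i$ and take real parts. As $k$ is symmetric, this gives $\cE=\Re\av{e^{-2\iota\theta}m'}$. Hence
\[
|\cE-\Re M'|\le2\av{\sigma|m'|}\,.
\]
We claim that $\av{\sigma|m'|}\le3\sqrt\cE$. Since $6\sqrt\cE\le\cE/2+18$, this implies $u\ge1+\cE/2$, and \eqref{eq.energy} follows.

By the first identity in \eqref{eq.basic}, $\eta v_i\le1$ and
\begin{equation}\label{eq.PF}
\eav{s_{ij}|m_im_j|}=\eav{k_{ij}/(\sigma_i\sigma_j)}\le\eav{k_{ij}/\sigma_j^2}\le1\,.
\end{equation}
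In case (A), equation \eqref{eq.qve} reads
\[
-(z-a_0)m_i=1+\sum_j\frac{k_{ij}e^{\iota\varphi_{ij}}}{\sigma_i\sigma_j}\,,
\]
so $|z-a_0|\av{|m|}\le2$. Take imaginary parts, multiply by $\sigma_i|\xi_i|$, and use $|E-a_0|\ge1$, \eqref{eq.delta} and the Cauchy--Schwarz inequality. This gives
\[
\av{\sigma|m'|}\le\eta\av{v|\xi|}+\tfrac12\eav{k_{ij}\delta_{ij}/\sigma_j}\le\sqrt\cE+\sqrt{2\cE}\,.
\]
In case (B), \eqref{eq.PF} gives $\av{|m|}\le1$, and
\[
\cE\ge\tfrac12\eav{k_{ij}|Y_i+Y_j|^2}\ge\av v\av{v|Y|^2}+|\av{vY}|^2\ge\av{v|Y|}^2=\av{\sigma|m'|}^2\,.\qedhere
\]
\end{proof}

We now pass to the real axis. The functions $m_i$ are bounded in the strip $|E|\le4$, and they are algebraic by Fact \ref{f1}. So they extend continuously to $[-4,4]$, and analytically across all but finitely many of its points. Near an exceptional point $x$, the Puiseux expansion bounds $|m_i'(z)|$ by a multiple of $|z-x|^{-\beta}$ for some $\beta<1$. This last bound depends on the system. It is used only to justify integrations, and in particular to see that $m_i$ is absolutely continuous on $[-4,4]$. By Lemma \ref{l1},
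\begin{equation}\label{eq.uint}
\int_{-4}^4u(E)\,dE\le C\,.
\end{equation}
On the real axis, $m_i\ne0$ and $v_i=|m_i|^2\sum_js_{ij}v_j$. Hence the $v_i$ are either all positive or all zero. Let $\cB\subset[-4,4]$ be the set where they are positive. Relations \eqref{eq.delta}--\eqref{eq.energy} hold almost everywhere on $\cB$, with $\eta=0$. Almost everywhere off $\cB$, we have $v_i'=0$ and $\Re m_i'=\partial_\eta v_i\ge0$, so
\begin{equation}\label{eq.gap}
\av{|m'|}\le u\quad\text{almost everywhere on }[-4,4]\setminus\cB\,.
\end{equation}

On $\cB$, define
\begin{gather*}
\omega_i=\Im X_i=(\log\sigma_i)',\qquad J_i=\sum_jk_{ij}\sin\varphi_{ij}\cos\varphi_{ij}\,,\\
b_i=v_i\big(|\xi_i|-|\omega_i|+\sigma_i|\xi_i|\big)\ge0\,.
\end{gather*}
Note that
\begin{equation}\label{eq.logv}
(\log v_i)'=\Im\xi_i=\omega_i+\Re Y_i,\qquad|Y_i|=\sigma_i|\xi_i|\,.
\end{equation}
The next lemma says that $v\approx J\omega$ and $J'\approx3J\omega$ in a weak sense. For $w\in\bbr^n$, the error at the point $E$ is measured by
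\[
R_E(w)=\eav{k_{ij}\delta_{ij}\big(|w_i-w_j|+|w_i\sin\varphi_{ij}|\big)}+\av{v\sigma|w|}\,.
\]

\begin{lemma}\label{l2}
For almost every $E\in\cB$ and every $w\in\bbr^n$,
\begin{equation}\label{eq.weak}
|\av{w(v-J\omega)}|+|\av{w(J'-3J\omega)}|\lesssim R_E(w)\,.
\end{equation}
Moreover, $\av b\lesssim u$ almost everywhere on $\cB$.
\end{lemma}

\begin{proof}
If $|A_{ij}|\le\delta_{ij}$ for all $i,j$, then the symmetry of $k$ gives
\begin{equation}\label{eq.sym}
\eav{k_{ij}w_iA_{ij}}=\tfrac12\eav{k_{ij}w_i(A_{ij}+A_{ji})}+O(R_E(w))\,.
\end{equation}
Take $A_{ij}=e^{\iota\theta_i}D_{ij}\cos\theta_i$. Writing $\varphi=\varphi_{ij}$ and $\theta_i=\varphi-\theta_j$, we find that $A_{ij}=X_i-e^{\iota\varphi}(X_j\cos\varphi+Y_j\sin\varphi)$. By \eqref{eq.delta},
\begin{align*}
A_{ij}+A_{ji}&=-e^{\iota\varphi}\big[\iota(X_i+X_j)+Y_i+Y_j\big]\sin\varphi\\
&=-2\iota X_i\sin\varphi\cos\varphi+O(\delta_{ij}|\sin\varphi|)\,.
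\end{align*}
By \eqref{eq.basic}, $\sum_jk_{ij}A_{ij}=v_ie^{\iota\theta_i}\cos\theta_i=v_i+O(v_i\sigma_i)$. Thus \eqref{eq.sym} becomes $\av{w(v+\iota JX)}=O(R_E(w))$. Its real and imaginary parts give
\begin{equation}\label{eq.reim}
|\av{w(v-J\omega)}|+|\av{wJ\Re X}|\lesssim R_E(w)\,.
\end{equation}

Next, $k_{ij}'=k_{ij}(2\omega_i+O(\delta_{ij}))$ by \eqref{eq.logv} and \eqref{eq.delta}. Also
\[
\varphi_{ij}'=\Im(Y_i+Y_j)=\tfrac12\Re(D_{ij}+D_{ji})\,,
\]
and $(\sin\varphi\cos\varphi)'=(1-2\sin^2\varphi)\varphi'$. Using \eqref{eq.sym} with $A=\Re D$, and then \eqref{eq.basic}, we get
\[
\av{wJ'}=2\av{wJ\omega}+\av{wv}+O(R_E(w))\,.
\]
Together with \eqref{eq.reim}, this proves \eqref{eq.weak}.

Finally, let $w=(\Re X)^2/|X|$ and $\tilde w=\omega\Re X/|X|$, both being zero where $X=0$. They are Lipschitz functions of $X$ and are bounded by $|\xi|$. So $R_E(w)+R_E(\tilde w)\lesssim u$, by \eqref{eq.delta} and \eqref{eq.energy}. As $w\omega=\tilde w\Re X$, \eqref{eq.reim} gives $\av{vw}\lesssim u$. Now $|X|-|\omega|\le w$ and $|\xi|-|X|\le\sigma|\xi|$, whence $\av b\le\av{vw}+2\av{\sigma|m'|}\lesssim u$.
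\end{proof}

If the relations in \eqref{eq.weak} were exact and $|m_i|$ were constant, then $\sigma_i^2\omega_i$ would be constant, so that $\sigma_i^2$ would be linear. We now make this quantitative. For an interval $W=[y,y']\subset\cB$, put
\[
\ell_i=\ell_i(W)=\int_W|\xi_i|,\qquad\varepsilon_{ij}=\min\Big\{1,\int_W\delta_{ij}\Big\}\,.
\]
Thus $\ell_i(W)$ is the hyperbolic length of the curve $m_i(W)$. On $W$, define
\[
\lambda_i=\frac{\sigma_i}{\sigma_i(y)},\qquad Q_i=|W|\lambda_i^2\omega_i,\qquad\bar Q_i=\avg_WQ_i=\frac{\lambda_i(y')^2-1}2\,.
\]
Suppose that $\ell_i\le5$. Then \eqref{eq.logv} shows that on $W$,
\begin{equation}\label{eq.comp}
\lambda_i\asymp1,\quad v_i\asymp v_i(y),\quad\frac{v_i}{\lambda_i}=v_i(y)\big(1+O(\sigma_i\ell_i)\big),\quad\avg_W|Q_i|\lesssim\ell_i\,.
\end{equation}
Furthermore, for every $j$,
\begin{equation}\label{eq.edge}
\ell_i\max_W|\sin\varphi_{ij}|\lesssim\varepsilon_{ij},\qquad\varepsilon_{ij}\avg_W(k_{ij}\delta_{ij})\lesssim\int_Wk_{ij}\delta_{ij}^2\,.
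\end{equation}
The first bound holds because $|\xi_i\sin\varphi_{ij}|$ and $|\varphi_{ij}'|$ are at most $\delta_{ij}$. For the second, let $K=\max_Wk_{ij}$. Choose a subinterval of $W$ that contains a maximum point and over which $\delta_{ij}$ has integral $\varepsilon_{ij}$. Since
\begin{equation}\label{eq.logk}
|(\log k_{ij})'|\le2|\xi_i|+\delta_{ij}\,,
\end{equation}
we have $k_{ij}\asymp K$ on this subinterval, so $\varepsilon_{ij}\sqrt K\lesssim\int_W\sqrt{k_{ij}}\,\delta_{ij}$. Multiply this by $\avg_W(\sqrt{k_{ij}}\,\delta_{ij})$ and apply the Cauchy--Schwarz inequality.

\begin{lemma}\label{l3}
Let $\chi_i\ge0$ be numbers with $\chi_i=0$ whenever $\ell_i>5$. Let
\[
\text{either}\quad\phi_i=\frac{Q_i-\bar Q_i}{1+|Q_i|}\ \text{ for all }i,\qquad\text{or}\quad\phi_i=\frac\psi{\lambda_i}\ \text{ for all }i\,,
\]
where $\psi:W\to[-1,1]$ is measurable. Then
\begin{align*}
\big|\avg_W\av{\chi v(y)\phi(Q-\bar Q)}\big|\lesssim{}&\int_W\big(\eav{\chi_ik_{ij}\delta_{ij}^2}+\av{\chi\sigma|m'|}\big)\\
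&+\eav{(\chi_i-\chi_j)_+\avg_W(k_{ij}\delta_{ij})}\,.
\end{align*}
\end{lemma}

\begin{proof}
Let $w\in\bbr^n$ vanish where $\ell_i>5$. Apply the first estimate in \eqref{eq.weak} at the point $E$ to $w/\lambda(E)$. Then replace $J(E)/\lambda(E)^3$ by $J(y)$, using the second estimate and $(J/\lambda^3)'=(J'-3J\omega)/\lambda^3$. With \eqref{eq.comp}, this gives
\[
\Big|\Big\langle w\Big(v(y)-\frac{J(y)Q(E)}{|W|}\Big)\Big\rangle\Big|\lesssim R_E\Big(\frac w{\lambda(E)}\Big)+\avg_{t\in W}R_t\Big(\frac{wQ(E)}{\lambda(t)^3}\Big)\,.
\]
Use this at $E$ with $w=\chi\phi(E)Q(E')$, and at $E'$ with $w=\chi\phi(E)Q(E)$. On subtracting, the terms containing $J(y)$ cancel. Average over $E,E'\in W$. The left side in the lemma is then bounded by a constant times the sum of the averages of three terms of the form $R_t(\chi\beta)$, with
\[
\beta=\frac{\phi(t)Q(E')}{\lambda(t)},\qquad\beta=\frac{\phi(E)Q(E)}{\lambda(t)},\qquad\beta=\frac{\phi(E)Q(E)Q(E')}{\lambda(t)^3}\,.
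\]

Let $\avg'$ denote the average over the variables other than $t$. If $\ell_i\le5$, then $\phi_i=O(1)$, and so $\avg'|\beta_i|\lesssim\ell_i$ in all three cases. If also $\ell_j\le5$, then, pointwise on $W$,
\begin{align*}
|\lambda_i-\lambda_j|+|\bar Q_i-\bar Q_j|&\lesssim\varepsilon_{ij}\,,\\
|Q_i-Q_j|+(1+|Q_i|)\,|\phi_i-\phi_j|&\lesssim\varepsilon_{ij}(1+|Q_i|)+|W|\delta_{ij}\,.
\end{align*}
Hence $|Q_i-Q_j|$ and $|\phi_iQ_i-\phi_jQ_j|$ have averages $O(\varepsilon_{ij})$ over $W$; when $\varepsilon_{ij}=1$, this is just \eqref{eq.comp}. It follows that
\[
\avg'|\beta_i-\beta_j|\lesssim\varepsilon_{ij}+|W|\delta_{ij}(t)\,.
\]
When $\chi_i\ge\chi_j$, we have $|\chi_i\beta_i-\chi_j\beta_j|\le\chi_j|\beta_i-\beta_j|+(\chi_i-\chi_j)|\beta_i|$. By symmetry and the first bound in \eqref{eq.edge},
\[
\avg'R_t(\chi\beta)\lesssim\eav{k_{ij}\delta_{ij}\big[\chi_i(\varepsilon_{ij}+|W|\delta_{ij})+(\chi_i-\chi_j)_+\big]}+\av{\chi v\sigma\ell}\,,
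\]
with the right side evaluated at $t$. Now average over $t$. The second bound in \eqref{eq.edge} and the estimate $v_i\sigma_i\ell_i\asymp\int_W\sigma_i|m_i'|$ finish the proof.
\end{proof}

Next we let the intervals depend on the index. Fix $I=[E_0,E_1]\subset[-4,4]$. An \emph{$i$-window} is an interval $W=[y,y']\subset I\cap\cB$ with $2\le\ell_i(W)\le4$. Its \emph{defect} is
\[
e_i(W)=\avg_W|Q_i-\bar Q_i|+\int_W\frac{b_i}{v_i}\,.
\]
Let $\Lambda_i$ be the measure on $I\cap\cB$ obtained from $|\xi_i|\,dE$ by adding a unit atom at each endpoint of $I$ that lies in $\cB$. Put
\[
Z_i=\iint_{i\text{-windows}}v_i(y)\,e_i([y,y'])^2\,\Lambda_i(dy)\Lambda_i(dy')\,.
\]

\begin{lemma}\label{l4}
We have $\av Z\lesssim\int_Iu$.
\end{lemma}

\begin{proof}
Write $\Lambda_i=\gamma_i\Lambda$, where $\Lambda$ is Lebesgue measure plus the same atoms. Thus $\gamma_i=|\xi_i|$ inside $I$, and $\gamma_i=1$ at its endpoints. Let $\chi^*(\ell)=\min\{1,(5-\ell)_+\}$. For each $W=[y,y']\subset I\cap\cB$, apply Lemma \ref{l3} with the first choice of $\phi$ and with
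\[
\chi_i=\gamma_i(y)\gamma_i(y')\chi^*(\ell_i(W))\,,
\]
and integrate against $\Lambda(dy)\Lambda(dy')$. We shall use that, for each $E$,
\begin{equation}\label{eq.overlap}
(\Lambda_i\otimes\Lambda_i)\{W:E\in W,\ \ell_i(W)\le5\}\le49\,.
\end{equation}
By \eqref{eq.overlap} and \eqref{eq.energy}, the first term on the right in Lemma \ref{l3} integrates to $O(\int_Iu)$.

For the second term, note that $(\chi_i-\chi_j)_+$ vanishes unless $\ell_i\le5$. In that case, \eqref{eq.delta} bounds it by
\[
\varepsilon_{ij}\gamma_i(y)\gamma_i(y')+\one(\varepsilon_{ij}<1)\big[\delta_{ij}(y)\gamma_i(y')+\gamma_i(y)\delta_{ij}(y')\big]\,,
\]
where $\delta_{ij}$ is read as zero at the endpoints of $I$. The first summand contributes $O(\int_Iu)$, by \eqref{eq.edge} and \eqref{eq.overlap}. If $\varepsilon_{ij}<1$, then \eqref{eq.logk} shows that $k_{ij}$ changes by at most a bounded factor on $W$. Let $q_{ij}=\sqrt{k_{ij}}\,\delta_{ij}\one_{I\cap\cB}$, and let $q_{ij}^*$ be its uncentered Hardy--Littlewood maximal function. Then
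\[
\delta_{ij}(y)\avg_W(k_{ij}\delta_{ij})\lesssim q_{ij}(y)q_{ij}^*(y)\,.
\]
For fixed $y$, the relevant points $y'$ have $\Lambda_i$-measure at most $7$. The maximal theorem gives $\int q_{ij}q_{ij}^*\lesssim\int q_{ij}^2$. So this summand also contributes $O(\int_Iu)$, and the last one is treated in the same way.

On the left side every term is non-negative. For an $i$-window, $\chi^*(\ell_i)=1$, and the Cauchy--Schwarz inequality and \eqref{eq.comp} give
\[
v_i(y)e_i(W)^2\lesssim v_i(y)\avg_W\frac{(Q_i-\bar Q_i)^2}{1+|Q_i|}+\int_Wb_i\,.
\]
The last term is controlled by \eqref{eq.overlap} and the bound $\av b\lesssim u$.
\end{proof}

The next lemma concerns a single index. Put $\ell_i(I)=\infty$ if $I\not\subset\cB$, and define
\[
H_i=\Big(\sqrt{v_i(E_1)}-\sqrt{v_i(E_0)}\Big)^2+\avg_I\Big(\sqrt{v_i}-\sqrt{v_i(E_0)}\Big)^2\,.
\]

\begin{lemma}\label{l5}
For every $i$,
\begin{equation}\label{eq.len}
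\int_{I\cap\cB}|m_i'|\lesssim Z_i+v_i(E_0)+v_i(E_1)\,.
\end{equation}
If $\ell_i(I)\ge4$, then also $v_i(E_0)+v_i(E_1)\lesssim Z_i+H_i$.
\end{lemma}

\begin{proof}
We omit the index $i$. Parametrize each component of $I\cap\cB$ by hyperbolic length $s$. By \eqref{eq.logv}, $\log v$ is $1$-Lipschitz in $s$. Hence an end of a component that lies at finite distance belongs to $\cB$, and must be $E_0$ or $E_1$. We need three observations.

\smallskip
(i) The windows containing a given interval of hyperbolic length $2$ have $\Lambda_i\otimes\Lambda_i$-measure at least $1$. Indeed, on each side, the component either continues for a further unit of length or ends at an atom before that.

(ii) If $W'$ is a subinterval of a window $W$, and $\Delta$ is the increment of $\log v$ over $W'$, then
\[
0\le\ell(W')-|\Delta|\lesssim e(W)\,.
\]
The middle expression increases with $W'$, so we may take $W'=W$. By \eqref{eq.logv}, it is then at most $\int_Wb/v+2\min\{\int_W\omega_+,\int_W\omega_-\}$. Here $\int_W\omega_\pm\asymp\avg_WQ_\pm$, and one of $Q_+,Q_-$ is bounded by $|Q-\bar Q|$.

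(iii) In the same situation, $|W'|/|W|\lesssim\ell(W')+e(W)$. Indeed, we have $\avg_W|Q|\asymp\int_W|\omega|\ge2-e(W)$. So $|\bar Q|\gtrsim1$ once $e(W)$ is small enough, while
\[
|\bar Q|\frac{|W'|}{|W|}\le\frac1{|W|}\int_{W'}|Q|+e(W)\lesssim\ell(W')+e(W)\,.
\]

\smallskip
Let $T=\int_{I\cap\cB}|m'|=\int v\,ds$, which is finite. For $s$ at distance at least $1$ from the ends of its component, put
\[
d(s)=2-|\log v(s+1)-\log v(s-1)|\,.
\]
By (i), (ii) and Fubini's theorem, $\int v\,d^2\,ds\lesssim Z$. Since $\log v$ is $1$-Lipschitz and $\exp(1)>5/2$,
\[
v(s+1)+v(s-1)\ge\exp\big(1-d(s)\big)v(s)\ge\big(\tfrac52-Cd(s)^2\big)v(s)\,.
\]
The excluded values of $s$ contribute $O(v(E_0)+v(E_1))$ to $T$. Integration over the remaining values gives
\[
2T\ge\tfrac52T-C\big(Z+v(E_0)+v(E_1)\big)\,,
\]
which is \eqref{eq.len}.

Now let $\ell(I)\ge4$. As $v(E_1)\le2v(E_0)+2H$, it suffices to rule out that $Z+H<\epsilon v(E_0)$ for a small absolute constant $\epsilon$. Suppose that this inequality holds. Below, $o(1)$ denotes quantities that tend to zero with $\epsilon$, uniformly in everything else. Put $h=\log(v/v(E_0))$. By the definition of $H$, we have $h(E_1)=o(1)$, and $h(E_*)=o(1)$ for some $E_*$ in the middle third of $I$. The component $B$ of $I\cap\cB$ containing $E_*$ has hyperbolic length at least $4$.

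Consider a subinterval of $B$ that has hyperbolic length at most $2$ and contains a point where $h\ge-1$. By (i), it lies in a window with defect $o(1)$. By (ii), on this subinterval $h$ differs by $o(1)$ from an affine function of $s$ with slope $\pm1$. Consequently, a point of $B$ at which $h\ge\max_Bh-o(1)$ lies within hyperbolic distance $o(1)$ of an end of $B$, and this end is $E_0$ or $E_1$. Applied to a maximum point, this shows that $\max_Bh=o(1)$. It therefore applies to $E_*$ as well. So the interval $W'$ joining $E_*$ to one of $E_0,E_1$ has $\ell(W')=o(1)$, and it lies in a window $W$ with defect $o(1)$. As $|W'|\ge|I|/3\ge|W|/3$, this contradicts (iii).
\end{proof}

Take $I=[-4,4]$. Then \eqref{eq.len}, Lemma \ref{l4}, \eqref{eq.uint} and \eqref{eq.gap} give the length bound
\begin{equation}\label{eq.L1}
\int_{-4}^4\av{|m'(E)|}\,dE\le C\,.
\end{equation}
To go beyond $L^1$, we need a local form of it.

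\begin{lemma}\label{l6}
For every $I=[E_0,E_1]\subset[-4,4]$,
\[
\int_I\big|\Im M'-\avg_I\Im M'\big|\lesssim\int_Iu+\av H\,.
\]
\end{lemma}

\begin{proof}
It suffices to bound $\int_I\psi\av{v'}$ for measurable $\psi:I\to[-1,1]$ with mean zero. Let $\chi_i=\chi^*(\ell_i(I))$. By Lemmas \ref{l4} and \ref{l5},
\[
\int_I\av{(1-\chi)|v'|}\lesssim\int_Iu+\av H\,.
\]
This settles the case $I\not\subset\cB$. Otherwise, apply Lemma \ref{l3} with $W=I$ and the second choice of $\phi$. Since $(\chi_i-\chi_j)_+\le\varepsilon_{ij}\one(\ell_i\le5)$, the right side there is $O(\int_Iu)$, by \eqref{eq.edge}. For $\ell_i\le5$, relations \eqref{eq.logv} and \eqref{eq.comp} give
\[
v_i'=\frac{v_i(E_0)Q_i}{|I|\lambda_i}+O(\sigma_i|m_i'|)\,.
\]
As $\psi$ has mean zero, we conclude that
\[
\int_I\psi\av{\chi v'}=\avg_I\Big(\psi\,\av{\chi v(E_0)\bar Q(\lambda^{-1}-1)}\Big)+O\Big(\int_Iu\Big)\,.
\]
For $\ell_i\le5$, we have $|\bar Q_i(\lambda_i^{-1}-1)|\lesssim(\lambda_i(E_1)-1)^2+(\lambda_i-1)^2$. Finally, \eqref{eq.comp} shows that, everywhere on $I$,
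\[
v_i(E_0)(\lambda_i-1)^2\lesssim\Big(\sqrt{v_i}-\sqrt{v_i(E_0)}\Big)^2+\int_I\sigma_i|m_i'|\,.\qedhere
\]
\end{proof}

We record two representation formulas. Let $L\in\{2,4\}$, $|\Re z|\le L-\frac12$ and $0<\eta\le1$. Integrate $m'(\zeta)/(\zeta-z)$ and $m'(\zeta)/(\zeta-\bar z)$ around the rectangle $[-L,L]\times[0,2]$. After an integration by parts, the three sides off the real axis are controlled by $\av{|m|}\le2$. Combining the two integrals gives
\begin{align}
m'(z)&=\frac1\pi\int_{-L}^L\frac{\eta\,m'(x)}{|x-z|^2}\,dx+r_L(z),\qquad\av{|r_L(z)|}\le C\,,\label{eq.poisson}\\
M'(z)&=\frac1{\pi\iota}\int_{-L}^L\frac{\Re M'(x)}{x-z}\,dx+O(1)\,.\label{eq.schwarz}
\end{align}
Let $u_0$ be the function on $\bbr$ that equals $u$ on $[-4,4]$ and vanishes elsewhere.

\begin{lemma}\label{l7}
Let $I_0=[x-r,x+r]$, where $|x|\le3$ and $0<r\le1/10$. Let $t\ge1$, and suppose that $u_0$ has average at most $t$ over every interval containing $I_0$. Then
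\[
\int_{I_0}u\log(1+u/t)\lesssim tr\,.
\]
\end{lemma}

\begin{proof}
By \eqref{eq.poisson} and the hypothesis, for $0<\eta\le4r$ and $|E-x|\le4r$,
\begin{equation}\label{eq.ubox}
u(E+\iota\eta)\lesssim\frac{tr}\eta,\qquad\int_{x-4r}^{x+4r}u(y+\iota\eta)\,dy\lesssim tr\,.
\end{equation}
Let $\Omega$ be the upper half-disc with centre $x$ and radius $4r$. Put $z_0=x+\iota r$ and $w_i=v_i(z_0)$. The function $v_i\log(v_i/w_i)-v_i+w_i$ vanishes at $z_0$, dominates $(\sqrt{v_i}-\sqrt{w_i})^2$, and has Laplacian $|m_i'|^2/v_i$. The harmonic measure of $\Omega$ at $z_0$ has density $\gtrsim1/r$ on $[x-2r,x+2r]$. The Green function with pole at $z_0$ is $O\big(\frac\eta r(1+\log^+\frac r{|z-z_0|})\big)$. So Green's formula, \eqref{eq.energy} and \eqref{eq.ubox} give
\[
\frac1r\int_{x-2r}^{x+2r}\av{(\sqrt v-\sqrt w)^2}\lesssim\frac1r\iint_\Omega u(z)\Big(1+\log^+\frac r{|z-z_0|}\Big)\,dE\,d\eta\lesssim tr\,.
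\]
Choose $E_0\in[x-2r,x-\frac32r]$ and $E_1\in[x+\frac32r,x+2r]$ at which the integrand on the left is $O(tr)$. For $I=[E_0,E_1]$ we then have $\av H\lesssim tr$. Lemma \ref{l6} provides a real number $c$ with
\begin{equation}\label{eq.osc}
\int_I|\Im M'-c|\lesssim tr\,.
\end{equation}

Consider the analytic function $F=1+t^{-1}\big(M'+19-\iota\Im M'(z_0)\big)$. Its real part is $1+u/t$. Since this is positive, $|F'|\lesssim\Re F/\eta$. Together with \eqref{eq.ubox} and $F(z_0)=O(1)$, this gives $|F|\lesssim r/\eta$ on $I\times(0,r]$. Let $\zeta$ be a standard smooth cutoff at scale $r$, with $\one_{I_0}\le\zeta\le\one_I$. Its almost analytic extension can be taken supported in $I\times[-r,r]$, with $\bar\partial$-derivative $O(|\eta|/r^2)$. By Stokes' theorem,
\[
\Big|\int_\bbr\zeta F\Big|+\Big|\int_\bbr\zeta F\log F\Big|\lesssim r\,.
\]
The bound on the first integral and \eqref{eq.osc} show that $|c-\Im M'(z_0)|\lesssim t$. Hence $\int\zeta|\Im F|\lesssim r$. The lemma now follows from the bound on the second integral, because
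\[
\Re F\,\log|F|\le\Re(F\log F)+\tfrac\pi2|\Im F|\,.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{p1}]
Put $\Phi(t,L)=\int_{-L}^Lu\,\one(u>t)$. Let $u_0^*$ be the uncentered maximal function of $u_0$. By \eqref{eq.uint}, the open set $\{u_0^*>t\}$ has measure at most $C_1/t$, with $C_1$ absolute. Let $L\le5/2$, let $t$ exceed a large absolute constant, and let $U$ be the union of the components of this set that meet $[-L,L]$. At the endpoints of a component we have $u_0^*\le t$, so Lemma \ref{l7} applies to its closure. Thus, for $A>1$,
\[
\Phi(At,L)\log A\lesssim t|U|\lesssim\Phi(t/2,L+C_1/t)\,.
\]
The last step is the weak type inequality. It applies with $u_0$ restricted to $U$, because an interval on which $u_0$ has average larger than $t$ lies in a single component.

Fix an absolute constant $A$ so large that
\[
\Phi(At,L)\le\tfrac12\Phi(t/2,L+C_1/t)\,.
\]
Let $t_k=(2A)^kt_0$, where $t_0$ is a large absolute constant with $\sum_kC_1/t_k\le1/2$. Iteration gives $\Phi(t_k,2)\le2^{-k}\Phi(t_0,5/2)\lesssim2^{-k}$. Therefore
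\[
\int_{-2}^2u^p\le C\qquad\text{for}\quad p=1+\frac{\log2}{2\log(2A)}\,.
\]
For $\eta\le1$, the bound on $\int_{-1}^1|M'|^p$ now follows from \eqref{eq.schwarz} and the theorem of M.~Riesz on the Cauchy integral. The bound on $\int_{-1}^1\av{|m'|}$ follows from \eqref{eq.poisson} and \eqref{eq.L1}. For $\eta>1$, both follow from $|m_i'|\le\eta^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
By the continuity in Fact \ref{f1}, we may assume that all $s_{ij}$ are positive. A translation of $z$ shifts all the $a_i$ by the same amount. So part (b) is case (B) of Proposition \ref{p1}, and case (A) gives part (a) for $x=6$. Replacing $S$ by $t^2S$ replaces $m(z)$ by $t^{-1}m(z/t)$, which gives part (a) for all $x$.
\end{proof}

We shall also use the bounds obtained from \eqref{eq.PF}, which hold in the whole upper half-plane:
\begin{equation}\label{eq.size}
\av{|m|}\le2/|z|\ \text{ if }a=0,\qquad\av{|m|}\le1\ \text{ if all }s_{ij}\ge1/n\,.
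\end{equation}

\begin{proof}[Proof of Theorem \ref{t2}]
Let $\nu_{S,a}$ be the law with Stieltjes transform $M$. It is the weak limit, as $\eta\downarrow0$, of the laws with densities $\pi^{-1}\Im M(\cdot+\iota\eta)$. Since $p>1$, uniform local bounds on densities and on the $L^p$ norms of their derivatives are preserved under weak limits. By Theorem \ref{t4}(a) and \eqref{eq.size}, each $\nu_{S,0}$ therefore has a locally absolutely continuous density off the origin, which satisfies \eqref{eq.main}. These laws are symmetric, because $m(-\bar z)=-\overline{m(z)}$. The same conclusions hold for all measures in their weak closure.

If $f$ is continuous, take equally spaced points $x_1,\dots,x_n$ in $[-\pi,\pi]$, and put
\begin{equation}\label{eq.disc}
s_{ij}=4\pi^2\big(f(x_i,x_j)+f(x_j,x_i)\big)/n\,.
\end{equation}
Expand \eqref{eq.qve} and the equation in Fact \ref{f2} at $z=\infty$. This shows that the moments of $\nu_{S,0}$ are Riemann sums for the moments of the compactly supported law $\nu_f$. Hence $\nu_{S,0}\to\nu_f$ weakly. A general $f$ is the $L^1$ limit of its Fej\'er means, so Fact \ref{f3} proves the first assertion.

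Fej\'er means preserve \eqref{eq.flat}, and under this condition $s_{ij}\ge4\pi^2\alpha/n$. If $4\pi^2\alpha=1$, use Theorem \ref{t4}(b) on $[-1,1]$, and sum \eqref{eq.main} over dyadic intervals outside it. This bounds the derivative of the density in both $L^p(\bbr)$ and $L^1(\bbr)$. Other values of $\alpha$ follow by scaling.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
If $s_{ij}=1/n$ for all $i,j$, then $\nu_{S,a}$ is the free additive convolution of $\mu_s$ with the empirical measure of $a$, by Fact \ref{f4}. Such empirical measures are weakly dense. So part (a) follows from Theorem \ref{t4}(b), \eqref{eq.size} and the weak continuity of $\boxplus$.

For compactly supported $\mu$, part (b) follows from Theorem \ref{t2} and Fact \ref{f3}. In general, let $A\ge0$ have law $\mu$ and be free from a semicircular element $s$, and put $A_N=\min(A,N)$. The operators $A^{1/2}sA^{1/2}$ and $A_N^{1/2}sA_N^{1/2}$ have the same compression by the projection $\one(A\le N)$, whose trace tends to one. Hence the laws of the latter converge weakly to $\mu\boxtimes\mu_s$, and the bounds pass to the limit.
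\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Let $a=0$, and let $S,\tilde S$ satisfy $|s_{ij}-\tilde s_{ij}|\le\epsilon/n$. Put $S_t=S+t(\tilde S-S)$, and let $\mathcal L={\rm diag}(m_i^{-2})-S_t$, where $m$ is the solution for $S_t$. Differentiation of \eqref{eq.qve} gives
\[
\mathcal Lm'=(1,\dots,1)^T,\qquad\mathcal L\,\partial_tm=(\tilde S-S)m\,.
\]
Since $\mathcal L$ is symmetric, \eqref{eq.size} yields
\[
|\partial_tM|=\big|\av{m'\,(\tilde S-S)m}\big|\le\epsilon\av{|m'|}\av{|m|}\le\frac{2\epsilon}{|z|}\av{|m'|}\,.
\]
Sum the first bound of Theorem \ref{t4}(a) over dyadic intervals, and integrate over $t\in[0,1]$. For every $\eta>0$, this gives
\[
\int_{|E|>\kappa}|M-\tilde M|(E+\iota\eta)\,dE\le C\epsilon\kappa^{-2}\,.
\]
If the entries of both matrices are at least $1/n$, then Theorem \ref{t4}(b) and \eqref{eq.size} also bound the integral over $[-1,1]$ by $C\epsilon$.

Fej\'er means do not increase $\|f-g\|_\infty$, and for the matrices in \eqref{eq.disc} we may take $\epsilon=8\pi^2\|f-g\|_\infty$. Total variation on an open set is lower semicontinuous under weak convergence. So the approximations in the proof of Theorem \ref{t2} give both assertions, the second after scaling.
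\end{proof}

\begin{remark}\label{r1}
Cubic root cusps, of the kind described in \cite{AEK1}, force $p<3/2$. For an explicit example, let $\mu$ have mass $27/28$ at $1$ and mass $1/28$ at $5$. By Facts \ref{f2} and \ref{f3}, $\mu\boxtimes\mu_s=\nu_f$ for some $f$ satisfying \eqref{eq.flat}. This law also equals $\nu_{S,0}$, where $s_{ij}=r_ir_j/28$ and $r_1,\dots,r_{28}$ have empirical measure $\mu$. In terms of $\zeta=-z/\av{rm}$, equation \eqref{eq.qve} gives
\[
z^2-\frac{25}7=\frac{(2\zeta-5)^3}{7(\zeta-1)(\zeta-5)},\qquad M=-\frac1z-\frac z{\zeta^2}\,.
\]
Hence $|M(x)-M(x_0)|\asymp|x-x_0|^{1/3}$ near $x_0=5/\sqrt7$. If $\rho_f'$ were in $L^{3/2}$ near $x_0$, then $M'$ would be too, by the theorem of M.~Riesz. H\"older's inequality would then give $M(x)-M(x_0)=o(|x-x_0|^{1/3})$, a contradiction. We do not know whether \eqref{eq.main} holds for every $p<3/2$.
\end{remark}

\begin{remark}
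The linear dependence on $\|f-g\|_\infty$ in Theorem \ref{t3} cannot be improved. Constant spectral densities, which give semicircle laws with different variances, already show this.
\end{remark}

\section{Appendix}\label{sec.appendix}

We state here the known results on which the proofs rely.

\begin{fact}\label{f1}
For $\Im z>0$, equation \eqref{eq.qve} has a unique solution, and each $m_i$ is the Stieltjes transform of a probability measure. The solution depends smoothly on $(z,S)$, and each $m_i$ is an algebraic function of $z$.
\end{fact}

The first sentence is contained in Theorem 2.1 of \cite{AEK2}. The second is a standard consequence. Indeed, $|m_i|^2(Sv)_i<v_i$ for all $i$, so the Jacobian ${\rm diag}(m_i^{-2})-S$ of the rational system \eqref{eq.qve} is invertible.

\begin{fact}[\cite{CHS,PP}]\label{f2}
Let $f$ be a bounded spectral density, and put $K(x,y)=4\pi^2(f(x,y)+f(y,x))$. Then
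\[
\int\frac{\nu_f(dt)}{t-z}=\frac1{2\pi}\int_{-\pi}^\pi m(z,x)\,dx\,,
\]
where $m$ is the solution with positive imaginary part of
\[
-\frac1{m(z,x)}=z+\frac1{2\pi}\int_{-\pi}^\pi K(x,y)m(z,y)\,dy\,.
\]
\end{fact}

\begin{fact}[Lemma 3.3 and Theorem 2.4 of \cite{CHS}]\label{f3}
If spectral densities $f_n$ converge to $f$ in $L^1$, then $\nu_{f_n}\to\nu_f$ weakly. If $f(x,y)=r(x)r(y)$ with $r$ even, non-negative and integrable, then $\nu_f=\mu\boxtimes\mu_s$. Here $\mu$ is the law of $2^{3/2}\pi r(U)$, with $U$ uniform on $[-\pi,\pi]$.
\end{fact}

\begin{fact}[\cite{Biane}; Proposition 4.13 of \cite{BV}]\label{f4}
The Stieltjes transform $M$ of $\mu\boxplus\mu_s$ satisfies
\[
M(z)=\int\frac{\mu(dt)}{t-z-M(z)}\,.
\]
The map $\mu\mapsto\mu\boxplus\mu_s$ is weakly continuous.
\end{fact}

\end{document}
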